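\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}

\title{An Elementary Analysis of EM for truncated mixtures of two Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nagarajan and Panageas \cite{NP20} analyzed the population Expectation-Maximization (EM) algorithm for the mixture $\frac12\NN(\mu,\Sigma)+\frac12\NN(-\mu,\Sigma)$ under an arbitrary truncation of mass $\alpha>0$. Their theorems say that randomly initialized EM finds $\pm\mu$ in dimension one, that it does so in every dimension if there are no spurious fixed points, and that the local rate is $1-\Omega(\alpha^6)$. We give a short, self-contained proof of these theorems, with $\alpha^5$ in place of $\alpha^6$. The proof does not use the center-stable manifold theorem, the FKG inequality, or variance estimates from truncated statistics. Convergence comes from the sign of a likelihood ratio minus one and from one indefinite quadratic form. Both rates come from the fact that three slabs of width $2\alpha/5$ carry at most half of the truncated mass.
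\end{abstract}

\section{Introduction}

The Expectation-Maximization (EM) algorithm \cite{DLR77} fits a model $p_\lambda(x,z)$ in which $x$ is observed and $z$ is hidden. Starting from a guess $\lambda_0$, it repeats two steps:
\begin{itemize}
\item (Expectation) Find the conditional law of $z$ given $x$ under $\lambda_t$.
\item (Maximization) Let $\lambda_{t+1}$ maximize the average of $\log p_\lambda(x,z)$, with $x$ drawn from the data and $z$ from that conditional law.
\end{itemize}
In the \emph{population} version, $x$ is drawn from the true distribution. The likelihood never decreases, and under regularity assumptions the limit points are stationary \cite{W83}. Whether they equal the true parameter depends on the model. For a balanced mixture of two Gaussians with known covariance, local convergence was proved in \cite{BWY17} and global convergence in \cite{DTZ17,XHM16}.

Data are \emph{truncated} when samples outside a set $S$ are discarded. Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ18} showed how to learn a single Gaussian from such data. Nagarajan and Panageas \cite{NP20} then treated EM for a truncated mixture of two Gaussians, where the update is only defined implicitly. A later paper \cite{NPPVY23} gives convergence guarantees for a different, gradient-based iteration. For EM itself we know of no proof other than that of \cite{NP20}, and our aim is to give a simpler one.

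\subsection{Our results and techniques}

Let $\mu\in\RR^d\setminus\{0\}$, let $\Sigma\succ0$ be known, and put $m=(\mu^T\Sigma^{-1}\mu)^{1/2}$. A sample $x$ from $\frac12\NN(\mu,\Sigma)+\frac12\NN(-\mu,\Sigma)$ is kept with probability $S(x)$, where $S:\RR^d\to[0,1]$ is any measurable function, for instance the indicator of a set. We write $\alpha$ for the probability that a sample is kept and assume $\alpha>0$.

\begin{theorem}[Single-dimensional case]\label{thm:single}
Let $d=1$, $\mu>0$ and $\Sigma=\sigma^2$. From every $\lambda_0>0$, the EM iterates converge monotonically to $\mu$, and for all $t\ge0$,
\[
|\lambda_{t+1}-\mu|\le\rho_t\,|\lambda_t-\mu|,\qquad \rho_t=1-c\,\alpha^5\min(\lambda_t,\mu)/\sigma .
\]
Here $c>0$ depends only on $m=\mu/\sigma$, and $\rho_t$ is nonincreasing in $t$. If $\lambda_0<0$, the same holds for the sequence $-\lambda_t$. In particular, if $\lambda_0$ has an absolutely continuous law, EM converges to $\mu$ or $-\mu$ with probability one.
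\end{theorem}

\begin{theorem}[Multi-dimensional case]\label{thm:multi}
Let $d\ge1$.
\begin{enumerate}
\item[(i)] If $-\mu,0,\mu$ are the only fixed points of EM and $\lambda_0$ has an absolutely continuous law, then EM converges to $\mu$ or $-\mu$ with probability one.
\item[(ii)] Whatever the fixed points are, there is a Euclidean norm $\|\cdot\|$ such that, for $\lambda_0$ in a neighborhood of $\mu$ and all $t\ge0$,
\[
\|\lambda_{t+1}-\mu\|\le(1-\delta)\|\lambda_t-\mu\|,\qquad
\delta=\frac{\alpha^3\tanh^2(\alpha m/5)}{100}\ \ge\ \frac{\alpha^5\tanh^2m}{2500}.
\]
The same holds at $-\mu$.
\end{enumerate}
\end{theorem}

\begin{remark}
These statements contain Theorems 1.1 and 1.2 of \cite{NP20}, including their extension to truncation functions.\footnote{We use the numbering of the arXiv version. The assumption $\mu\neq0$ is implicit there. If $\mu=0$, the qualitative statements still follow from Lemmas \ref{lem:map} and \ref{lem:between}, whose proofs are unchanged.} The rates stated there are $1-\Omega(\alpha^4)\min(\alpha^2\min(\lambda_t,\mu),1)$ and $1-\Omega(\alpha^6)$, both for $\lambda_0$ near $\mu$. Their hidden constants must depend on $m$ when $m$ is small: for $S\equiv1$ and $\Sigma=I$, the Jacobian of EM at $\mu$ is $I-O(m^2)$, by \eqref{eq:derivs} and \eqref{eq:jac} below. For $m\ge1$ and $\Sigma=I$, part (ii) gives both rates with absolute constants.
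\end{remark}

The proof in \cite{NP20} makes three FKG-type arguments and develops a quantitative FKG inequality. It also imports the convergence of EM to stationary points, the center-stable manifold theorem (through \cite{LPPSJR19}), and the variance bounds of \cite{DGTZ18}. The proof below needs none of these and uses only calculus, linear algebra and basic integration theory. It also bypasses two steps that need repair. The existence of the update does not follow from concavity alone \cite[Remark 3.4]{NP20}, and the quantitative FKG inequality \cite[Lemma 6.2]{NP20} fails as stated for $f(x)=g(x)=x^2$ and $x$ uniform on $\{-1,1\}$.

\paragraph{Technical Overview}
We write the update as $\nabla A(\lambda_{t+1})=\nabla B(\lambda_t)$, where $A$ and $B$ are convex and $B-A$ is the log-likelihood up to a constant. This is the standard form of EM in an exponential family \cite{DLR77,KKS21}, also known as the concave-convex procedure \cite{YR03}. Since $B-A$ tends to $-\infty$, the update exists and its orbits are bounded.

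For $d=1$ we compare the means of one function under two parameters, as in \cite{DTZ17,NP20}. We center the function at the point where the likelihood ratio crosses $1$, a classical device for monotone likelihood ratios \cite{KR56}. The result is the identity \eqref{eq:key}, whose integrand has constant sign. Its sign gives convergence, with no stability analysis, and its size gives the rate.

For $d>1$ we must show that almost no orbit tends to $0$. As in \cite{NP20}, we detect the instability of $0$ in the direction $\mu$. A quadratic form then shows that the points trapped near $0$ meet each line parallel to $\mu$ at most once. This is Chetaev's method \cite{C34}, or the cone argument of hyperbolic dynamics \cite[Section 6.2]{KH95}, applied to pairs of orbits. The passage from local to global follows \cite{LPPSJR19}.

For the rates, we take from \cite{NP20} the symmetrization of $S$ and the covariance formula \eqref{eq:info}. From \cite{DGTZ18} we take the idea of transferring Gaussian anti-concentration to the truncated law at the cost of a factor $1/\alpha$. We show that the anti-concentration needed here reduces, in both theorems, to the Gaussian measure of three slabs.

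\section{Background}

\subsection{Truncated Mixture Model}

Multiplying $x$, $\mu$ and $\lambda_t$ by $\Sigma^{-1/2}$, and transporting $S$, preserves the EM iteration, $\alpha$, $m$ and null sets. So we assume from now on that $\Sigma=I$ and $m=|\mu|$. Let $\phi$ be the standard Gaussian density, let $s(x)=\frac12(S(x)+S(-x))$, and set
\begin{equation}\label{eq:A}
A(\lambda)=\log\int\cosh(\lambda\cdot x)\,S\phi\,dx=\log\int e^{\lambda\cdot x}\,s\phi\,dx .
\end{equation}
The truncated mixture with means $\pm\lambda$ has density $e^{-A(\lambda)}\cosh(\lambda\cdot x)S\phi$. Let $\PP_\lambda$ be the law with density $e^{\lambda\cdot x-A(\lambda)}s\phi$, and $\EE_\lambda$ its expectation. The substitution $x\mapsto-x$ shows that the two laws agree on even functions $h$:
\begin{equation}\label{eq:even}
\EE_\lambda h=e^{-A(\lambda)}\int h(x)\cosh(\lambda\cdot x)\,S\phi\,dx .
\end{equation}
Consequently, for even $h$ and any constant $b$,
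\begin{equation}\label{eq:ratio}
\EE_\theta h-\EE_\lambda h=\EE_\lambda\big[(h-b)(w-1)\big],\qquad
w(x)=w_{\theta,\lambda}(x)=e^{A(\lambda)-A(\theta)}\,\frac{\cosh(\theta\cdot x)}{\cosh(\lambda\cdot x)},
\end{equation}
because $\EE_\theta h=\EE_\lambda[hw]$ and $\EE_\lambda w=1$. Finally, $\alpha=e^{A(\mu)-m^2/2}$, so $\PP_\mu$ has density $s(x)\phi(x-\mu)/\alpha$. Since $s\le1$,
\begin{equation}\label{eq:dom}
\PP_\mu\le\Gamma/\alpha,\qquad\text{where }\Gamma=\NN(\mu,I).
\end{equation}

\subsection{EM Algorithm}

Put $B(\lambda)=\EE_\mu\log\cosh(\lambda\cdot x)$, so that $L=B-A$ is the population log-likelihood up to a constant. Gaussian tails allow differentiation under the integral sign. Using both expressions in \eqref{eq:A}, we get
\begin{equation}\label{eq:derivs}
\begin{aligned}
\nabla A(\lambda)&=\EE_\lambda[x\tanh(\lambda\cdot x)]=\EE_\lambda x, &\qquad \nabla^2A(\lambda)&=\Cov_\lambda(x),\\
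\nabla B(\lambda)&=\EE_\mu[x\tanh(\lambda\cdot x)], & \nabla^2B(\lambda)&=\EE_\mu[xx^T\sech^2(\lambda\cdot x)].
\end{aligned}
\end{equation}
Both Hessians are positive definite, because our laws have densities.

A sample $x$ and its hidden label $z\in\{-1,1\}$ have joint density $\frac12e^{z\lambda\cdot x-A(\lambda)}S\phi$. Under $\lambda_t$, the conditional mean of $z$ is $\tanh(\lambda_t\cdot x)$. As $x\tanh(\lambda_t\cdot x)$ is even, EM maximizes $\theta\cdot\nabla B(\lambda_t)-A(\theta)$ over $\theta$. Its update rule is therefore
\begin{equation}\label{eq:EM}
\nabla A(\lambda_{t+1})=\nabla B(\lambda_t),
\end{equation}
which is the rule of \cite[Section 2.2]{NP20}. By \eqref{eq:derivs}, it has $-\mu$, $0$ and $\mu$ as fixed points.

\section{Properties of the EM Update Rule}

\begin{lemma}[Coercivity]\label{lem:coercive}
$L(\lambda)\to-\infty$ as $|\lambda|\to\infty$.
\end{lemma}

\begin{proof}
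By compactness it suffices to treat sequences $R_nu_n$, with $R_n\to\infty$ and unit vectors $u_n\to u$. From $\frac12e^{|y|}\le\cosh y\le e^{|y|}$ we get
\[
e^{-L(R_nu_n)}\ge\frac12\int\exp\Big(R_n\big(|u_n\cdot x|-\EE_\mu|u_n\cdot x|\big)\Big)\,s\phi\,dx .
\]
The exponent tends to $+\infty$ on the set where $|u\cdot x|>\EE_\mu|u\cdot x|$. This set has positive measure under $\PP_\mu$, hence under $s\phi\,dx$, because $|u\cdot x|$ is not almost surely constant. Fatou's lemma finishes the proof.
\end{proof}

\begin{lemma}[The EM map]\label{lem:map}
Equation \eqref{eq:EM} has a unique solution $\lambda_{t+1}=T(\lambda_t)$. The map $T$ is an odd diffeomorphism of $\RR^d$ onto an open set, and
\begin{equation}\label{eq:jac}
DT(\lambda)=\nabla^2A(T(\lambda))^{-1}\,\nabla^2B(\lambda).
\end{equation}
If $T$ has finitely many fixed points, every orbit converges to one of them.
\end{lemma}

\begin{proof}
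Fix $\lambda$ and let $Q(\theta)=B(\lambda)+(\theta-\lambda)\cdot\nabla B(\lambda)-A(\theta)$. This function is strictly concave, and $Q\le L$ because $B$ is convex. By Lemma \ref{lem:coercive}, $Q$ has a maximizer $T(\lambda)$, which is its only critical point. Moreover,
\[
L(T(\lambda))\ge Q(T(\lambda))>Q(\lambda)=L(\lambda)\qquad\text{unless }T(\lambda)=\lambda .
\]
The maps $\nabla A$ and $\nabla B$ are odd and have positive definite Jacobians, so they are injective local diffeomorphisms. The claims about $T=(\nabla A)^{-1}\circ\nabla B$ and its Jacobian follow.

Along an orbit $L$ is nondecreasing, so the orbit is bounded and $L(\lambda_t)$ converges. Any limit point $\lambda$ then satisfies $L(T(\lambda))=L(\lambda)$ and is fixed. It follows that $\lambda_{t+1}-\lambda_t\to0$. A bounded sequence with vanishing steps and finitely many limit points converges.
\end{proof}

\section{Single Dimensional Convergence}\label{sec:single}

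Let $d=1$ and $\mu>0$. For $\xi>0$ put $g_\xi(x)=x\tanh(\xi x)=\partial_\xi\log\cosh(\xi x)$. This is a strictly increasing function of $|x|$.

\begin{lemma}[Every step moves toward $\mu$]\label{lem:between}
If $\lambda>0$ and $\lambda\ne\mu$, then $\theta=T(\lambda)$ lies strictly between $\lambda$ and $\mu$.
\end{lemma}

\begin{proof}
By \eqref{eq:jac}, $T$ is strictly increasing. It fixes $0$ and $\mu$, so $\theta>0$ and $\theta\neq\mu$. The ratio $w=w_{\theta,\mu}$ is even and continuous with $\EE_\mu w=1$, so $w(r)=1$ for some $r\ge0$. Put $\Delta_\xi(x)=g_\xi(x)-g_\xi(r)$. Then
\begin{equation}\label{eq:logw}
\log w(x)=\log w(x)-\log w(r)=\int_\mu^\theta\Delta_\xi(x)\,d\xi .
\end{equation}
By \eqref{eq:EM} and \eqref{eq:derivs}, $B'(\lambda)-B'(\theta)=A'(\theta)-B'(\theta)=\EE_\theta g_\theta-\EE_\mu g_\theta$. Apply the mean value theorem on the left and \eqref{eq:ratio} on the right. For some $\zeta$ between $\lambda$ and $\theta$,
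\begin{equation}\label{eq:key}
B''(\zeta)\,(\lambda-\theta)=\EE_\mu\big[\Delta_\theta\,(w-1)\big].
\end{equation}
Every $\Delta_\xi(x)$ has the sign of $|x|-r$. So by \eqref{eq:logw}, the integrand in \eqref{eq:key} has the sign of $\theta-\mu$ whenever $|x|\ne r$. Hence $\lambda-\theta$ is nonzero and has the sign of $\theta-\mu$.
\end{proof}

Thus an orbit with $\lambda_0>0$ moves monotonically toward $\mu$. Its limit is a fixed point between $\lambda_0$ and $\mu$, and by the lemma it equals $\mu$. Since $T$ is odd, the qualitative part of Theorem \ref{thm:single} follows.

\section{Multi-Dimensional Convergence}

By Lemma \ref{lem:map}, Theorem \ref{thm:multi}(i) reduces to the following statement.

\begin{lemma}[The origin is avoided]\label{lem:avoid}
The set of points whose orbit converges to $0$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
By \eqref{eq:derivs} and \eqref{eq:jac}, $J=DT(0)=\EE_0[xx^T]^{-1}\EE_\mu[xx^T]$. This matrix is self-adjoint and positive definite for the inner product $\langle y,z\rangle=y^T\EE_0[xx^T]z$. Since $A(\mu)>A(0)$, we have $w_{\mu,0}(x)=\cosh(\mu\cdot x)/\cosh r$ for some $r>0$. So \eqref{eq:ratio} gives
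\[
\langle\mu,J\mu\rangle-\langle\mu,\mu\rangle
=\EE_\mu[(\mu\cdot x)^2]-\EE_0[(\mu\cdot x)^2]
=\EE_0\Big[\big((\mu\cdot x)^2-r^2\big)\Big(\frac{\cosh(\mu\cdot x)}{\cosh r}-1\Big)\Big]>0 .
\]
We can therefore choose $\gamma>1$, not an eigenvalue of $J$, such that $q(z)=\langle z,(J-\gamma I)z\rangle$ satisfies $q(\mu)>0$. The quadratic form
\[
q(Jz)-\gamma^2q(z)=\big\langle z,(J-\gamma I)^2(J+\gamma I)z\big\rangle
\]
is positive definite. Hence so is $q(Mz)-\gamma^2q(z)$, for every matrix $M$ close enough to $J$. Now $T(\lambda)-T(\lambda')=M(\lambda-\lambda')$, where $M$ is the average of $DT$ on the segment from $\lambda'$ to $\lambda$. So for a small closed ball $U$ around $0$,
\[
q\big(T(\lambda)-T(\lambda')\big)\ge\gamma^2\,q(\lambda-\lambda')\qquad\text{for all }\lambda,\lambda'\in U .
\]

Let $W$ be the closed set of points whose entire orbit lies in $U$. If $\lambda,\lambda'\in W$ differed by a nonzero multiple of $\mu$, then $q(T^t(\lambda)-T^t(\lambda'))\ge\gamma^{2t}q(\lambda-\lambda')\to\infty$, although $U$ is bounded. So each line parallel to $\mu$ meets $W$ at most once, and $W$ is null by Fubini's theorem. An orbit converging to $0$ starts in $\bigcup_{t\ge0}T^{-t}(W)$. This set is null because $T$ is a diffeomorphism onto its image.
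\end{proof}

\section{On the Rates of Convergence}

Put $\eps=\alpha/5$. A \emph{slab} is a set $\{x:|v\cdot x-b|<\eps\}$ with $|v|=1$ and $b\in\RR$. We use two elementary bounds. The first is
\begin{equation}\label{eq:slab}
\Gamma(\text{slab})\le2\eps/\sqrt{2\pi}<\alpha/6 .
\end{equation}
The second holds for $\xi>0$, $r\ge0$ and $y\in\RR$:
\begin{equation}\label{eq:g}
|g_\xi(y)-g_\xi(r)|\ge\big||y|-r\big|\tanh(\xi|y|).
\end{equation}
Indeed, $g_\xi(y)-g_\xi(r)$ is the sum of $(|y|-r)\tanh(\xi|y|)$ and $r(\tanh(\xi|y|)-\tanh(\xi r))$, and these never have opposite signs. We also use that $\tanh$ is concave on $[0,\infty)$. In particular $\tanh(\eps\xi)\ge\eps\tanh\xi$, which gives the lower bound on $\delta$ in Theorem \ref{thm:multi}.

\subsection{Single-dimensional}

We keep the notation of Lemma \ref{lem:between} and its proof, and estimate the two sides of \eqref{eq:key}.

\begin{lemma}[Length of a step]\label{lem:step}
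We have $|\lambda-\theta|\ge\kappa\,|\theta-\mu|$, where
\[
\kappa=2c\,\alpha^5\min(\lambda,\mu),\qquad c=\frac{\tanh^2\mu}{5000\,\mu\,(2+\mu)(1+\mu^2)} .
\]
\end{lemma}

\begin{proof}
Remove the three slabs centered at $0$, $r$ and $-r$. By \eqref{eq:dom} and \eqref{eq:slab}, the remaining set has $\PP_\mu$-probability at least $\frac12$. On that set, \eqref{eq:g} and \eqref{eq:logw} give
\[
|\Delta_\xi|\ge\eps^2\tanh\xi,\qquad
|\log w|\ge\eps^2\Big|\int_\mu^\theta\tanh\xi\,d\xi\Big|\ge\eta:=\tfrac12\eps^2|\theta-\mu|\tanh\mu ,
\]
the last step by concavity. There we have $|w-1|\ge1-e^{-\eta}\ge\eta/(1+\eta)$. Also $\eta\le|\theta-\mu|\le|\zeta-\mu|\le\mu+\zeta$. Since the integrand in \eqref{eq:key} has constant sign,
\[
(1+\mu+\zeta)\,B''(\zeta)\,|\lambda-\theta|\ \ge\ \tfrac14\,\eps^4\,|\theta-\mu|\tanh\theta\,\tanh\mu .
\]
On the left, $\zeta|x|\sech^2(\zeta x)\le1$ and \eqref{eq:dom} give
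\[
(1+\mu+\zeta)\,B''(\zeta)\le\EE_\mu\big[(1+\mu)x^2+|x|\big]\le(2+\mu)(1+\mu^2)/\alpha .
\]
On the right, $\theta\ge\min(\lambda,\mu)$ and concavity give $\tanh\theta\ge\min(\lambda,\mu)\tanh(\mu)/\mu$. Substituting $\eps=\alpha/5$ proves the lemma.
\end{proof}

Now $|\lambda-\mu|=|\lambda-\theta|+|\theta-\mu|\ge(1+\kappa)|\theta-\mu|$, and $\kappa\le1$. Hence $|\theta-\mu|\le(1-\kappa/2)|\lambda-\mu|$, which is the claimed rate. By Section \ref{sec:single}, $\min(\lambda_t,\mu)$ is nondecreasing, so $\rho_t$ is nonincreasing. This completes the proof of Theorem \ref{thm:single}.

\subsection{Multi-dimensional}

By \eqref{eq:derivs} and $1-\sech^2=\tanh^2$,
\begin{equation}\label{eq:info}
\nabla^2A(\mu)-\nabla^2B(\mu)=\Cov_\mu\big(x\tanh(\mu\cdot x)\big).
\end{equation}

\begin{lemma}[Bounding the covariance]\label{lem:var}
For every unit vector $v$, the variable $Y=(v\cdot x)\tanh(\mu\cdot x)$ satisfies $\Var_\mu Y\ge\frac12\eps^2\tanh^2(m\eps)$.
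\end{lemma}

\begin{proof}
Put $y=\mu\cdot x/m$ and $a=\mu\cdot v/m$, and write $v\cdot x=ay+z$. Under $\Gamma$, the variable $z$ is a centered Gaussian (possibly zero) independent of $y$. With $b=\EE_\mu Y$, we have for $y\ne0$
\[
Y-b=\big(z+k(y)\big)\tanh(my),\qquad k(y)=\frac{a\,g_m(y)-b}{\tanh(my)} .
\]
If $a\ne0$, choose $r\ge0$ with $|a|g_m(r)=|b|$. Then $|a\,g_m(y)-b|\ge|a|\,|g_m(y)-g_m(r)|$, so \eqref{eq:g} gives
\[
|k(y)|\ge|a|\,\big||y|-r\big|=|ay-ar\sgn y| .
\]
If $a=0$, this bound is trivial, and we take $r=0$.

The probability that a centered Gaussian lies in an interval of fixed length does not increase as the midpoint moves away from $0$. Conditioning on $y$, we obtain
\[
\Gamma\big(|z+k(y)|<\eps\big)\le\Gamma\big(|z+ay-ar\sgn y|<\eps\big)
\le\Gamma\big(|v\cdot x-ar|<\eps\big)+\Gamma\big(|v\cdot x+ar|<\eps\big).
\]
The last two events are slabs, and $\{|y|<\eps\}$ is a third. By \eqref{eq:dom} and \eqref{eq:slab}, with $\PP_\mu$-probability at least $\frac12$ we have both $|z+k(y)|\ge\eps$ and $|y|\ge\eps$. In that case $|Y-b|\ge\eps\tanh(m\eps)$.
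\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:multi}(ii)]
Let $H=\nabla^2A(\mu)$ and $\|z\|^2=z^THz$. By \eqref{eq:dom},
\[
H=\Cov_\mu(x)\preceq\EE_\mu\big[(x-\mu)(x-\mu)^T\big]\preceq I/\alpha .
\]
The bound in Lemma \ref{lem:var} equals $2\delta/\alpha$, so \eqref{eq:info} gives $0\prec\nabla^2B(\mu)\preceq(1-2\delta)H$. Thus $DT(\mu)=H^{-1}\nabla^2B(\mu)$ is self-adjoint for the inner product of $\|\cdot\|$, with operator norm at most $1-2\delta$. By continuity, $\|DT\|\le1-\delta$ on some $\|\cdot\|$-ball around $\mu$. On that ball $\|T(\lambda)-\mu\|\le(1-\delta)\|\lambda-\mu\|$, so orbits that start in it remain in it. The statement at $-\mu$ follows because $T$ is odd.
\end{proof}

\section{Conclusion}

We reproved the two convergence theorems of \cite{NP20} from first principles and gained one power of $\alpha$ in the rates. The truncation enters the estimates only through the bound $\PP_\mu\le\Gamma/\alpha$. Two questions are not addressed here:
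\begin{itemize}
\item Optimal rate: what is the smallest power of $\alpha$ that can replace $\alpha^5$?
\item Spurious fixed points: an example with additional fixed points is reported in \cite{NP20}. For which truncations does EM still find $\pm\mu$ almost surely?
\end{itemize}

\end{document}
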